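\documentclass[preprint,12pt,numbers]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\xs}{x^\star}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}
\begin{frontmatter}
\title{CLIMB: Stochastic Acceleration under Multiplicative Noise of Unknown Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that the gradient noise has variance at most $\sigma^2\|\nabla f\|^2$, and put $\rho=1+\sigma^2$. On strongly convex problems with condition number $\kappa$, methods such as SHANG++ converge in mean square with exponent $1/(\rho\sqrt\kappa)$, provided that they are tuned with $\sigma$. We ask which exponents $r(\rho)$ a single gradient method can guarantee at all noise levels at once. The answer is an integral test. Every method satisfies $\int_1^\infty r(\rho)\,d\rho\le C$, so the tuned dependence $1/\rho$ is unattainable. Conversely, we construct a method, CLIMB, that attains up to an absolute constant every regular profile that lies below the tuned exponent and has integral at most $1/\log^2\kappa$. In particular, CLIMB keeps the optimal accelerated exponent, up to a constant, whenever $\log\rho\le\sqrt\kappa/\log^2\kappa$, and no method keeps it beyond $\log\rho=O(\sqrt\kappa)$. For almost-sure convergence, CLIMB attains the order of the tuned exponent at every noise level.
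\end{abstract}

\begin{keyword}
Stochastic gradient descent \sep Acceleration \sep Multiplicative noise scaling \sep Price of adaptivity \sep Lower bounds
\end{keyword}
\end{frontmatter}

\section{Introduction}
Training a model by empirical risk minimization leads to the problem
\[
\min_{x\in\R^d}f(x),
\]
where $f$ averages a loss over a large dataset. The optimizer usually sees only estimates of $\nabla f$. It chooses a point $x_k$ from the history $\mathcal F_k$, and an oracle returns a random vector $g_k$ with $\E[g_k\mid\mathcal F_k]=\nabla f(x_k)$. For over-parameterized models, it is common to assume that the error shrinks with the gradient.

\begin{definition}[Multiplicative Noise Scaling (MNS)]
An unbiased oracle satisfies the MNS condition with constant $\sigma$ if
\[
\E\left[\|g_k-\nabla f(x_k)\|^2\mid\mathcal F_k\right]\le\sigma^2\|\nabla f(x_k)\|^2\qquad\text{for all }k.
\]
We then say that it has \emph{level} $\rho=1+\sigma^2$. Equivalently, $\E[\|g_k\|^2\mid\mathcal F_k]\le\rho\|\nabla f(x_k)\|^2$.
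\end{definition}

Let $f$ be $\mu$-strongly convex and $L$-smooth, and let $\kappa=L/\mu$. Vaswani et al.~\cite{VBS} proved that a variant of Nesterov's method contracts in expectation by the factor $1-1/(\rho\sqrt\kappa)$ per step. Gupta et al.~\cite{GSW} and Hermant et al.~\cite{Her} obtained this factor for AGNES and SNAG. Yu, Chen and Feng~\cite{YCF} obtained it for SHANG++, a damped discretization of a Hessian-driven flow.

Each of these guarantees takes $\sigma$ as an input. Hermant et al.\ replace it by a tuning parameter in their experiments. Yu, Chen and Feng point out that it is hard to estimate and remove it from their implementation. They then run a single configuration across a range of noise levels and observe almost no loss. Their experiment suggests the question studied here: \emph{can one method, run without knowledge of $\sigma$, have the tuned convergence rate at every noise level?}

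Adaptivity has been studied in other noise models. Aybat et al.~\cite{Ayb} and Vaswani et al.~\cite{VDB} adapt to an unknown additive variance. Ji and Lan~\cite{JL} adapt the step sizes and batch sizes of an accelerated method. Faw et al.~\cite{Faw} analyze AdaGrad for nonconvex problems with unknown affine variance. Carmon and Hinder~\cite{CH} bound from below the price of an unknown initial distance or Lipschitz constant. In the presence of noise, the rates in these works are polynomial in the number of steps. We know of no earlier characterization of the linear rates that are possible under MNS with unknown $\sigma$.

To state the question precisely, we record the rate of a method as a function of the level. A \emph{method} is given $d$, $\mu$, $L$, a starting point $x_0$ and a budget $T$. It chooses at most $T$ queries and an output $\hat x_T$, each as a measurable function of the earlier answers.

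\begin{definition}[Rate profile]
The rate profile of a method is
\[
r(\rho)=\liminf_{T\to\infty}\frac1T\log^+\frac1{\mathcal R_T(\rho)},\qquad
\mathcal R_T(\rho)=\sup\frac{\E\|\hat x_T-\xs\|^2}{\|x_0-\xs\|^2}.
\]
The supremum is over all dimensions, all $\mu$-strongly convex and $L$-smooth $f$ with minimizer $\xs$, all $x_0\ne\xs$, and all oracles of level $\rho$.
\end{definition}

The function $r$ is nonincreasing. SHANG++ tuned for level $\rho_0$ has $r(\rho_0)\ge1/(\rho_0\sqrt\kappa)$ by \cite{YCF}. The obvious way to avoid tuning is to give a share $w_j$ of the budget to the guess $2^j$. The run with the correct guess is then guaranteed only an exponent of order $w_j/(\rho\sqrt\kappa)$, so the cost of the search multiplies $\sqrt\kappa$. We show that some cost is unavoidable, but that it can be added to $\sqrt\kappa$ instead. The results are the following.

\begin{enumerate}
\item Every method satisfies $\int_1^\infty r(\rho)\,d\rho\le C$ for an absolute constant $C$ (Theorem~\ref{thm:lower}). Hence no method has $r(\rho)\ge c/\rho$ for all $\rho$, even if $c>0$ may depend on $\kappa$. The obstruction already appears for $f(x)=\frac L2\|x-\theta\|^2$ in $\R^3$.

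\item Let $\lambda$ be a positive function with $\rho\lambda(\rho)$ nonincreasing, and suppose that
\[
\lambda(\rho)\le\frac1{\rho\sqrt\kappa},\qquad\int_1^\infty\lambda(\rho)\,d\rho\le\frac1{\log^2\kappa}.
\]
Our method CLIMB attains $r\ge c\lambda$ with an absolute constant $c>0$ (Theorem~\ref{thm:climb} and Corollary~\ref{cor:test}). For fixed $\kappa$, such a profile is therefore attainable up to a constant factor if and only if it is integrable.

\item On a range $1\le\rho\le\bar\rho$, the least possible loss relative to the tuned exponent is a factor of order $1+\kappa^{-1/2}\log\bar\rho$, up to $\log^2\kappa$ in the second term (Corollary~\ref{cor:price}).

\item The loss comes entirely from rare events. At every level, CLIMB converges almost surely with an exponent of at least $c/(\rho\sqrt\kappa)$ (Corollary~\ref{cor:as}).
\end{enumerate}

The name CLIMB abbreviates Checked Levels with Increasing Mini-Batches.

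\paragraph{Notation}
We write $\mathcal S_{\mu,L}$ for the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. We assume throughout that $f\in\mathcal S_{\mu,L}$ and $\kappa\ge2$. Norms are Euclidean and $\log$ is the natural logarithm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Statements about a subroutine are conditional on the history at its start. We use two elementary facts without further comment. First, the mean of $B$ answers at a point $y$ has mean-square error at most $\rho\|\nabla f(y)\|^2/B$. Second, if each of $n$ successive events has conditional probability at most $p$, then at least $k$ of them occur with probability at most $\binom nkp^k$.

Section~\ref{sec:method} describes CLIMB, and Section~\ref{sec:limits} states the lower bound and its consequences. Section~\ref{sec:analysis} contains the full proofs, and Section~\ref{sec:conclusion} lists what remains open.

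\section{Acceleration with Checked Noise Levels}\label{sec:method}

\subsection{Checking a Point without Knowing the Level}
A method that guesses the level must be able to check the result. The following test counts large answers and does not use $\rho$.

\begin{lemma}\label{lem:check}
Let the oracle have level $\rho$. An answer $g$ at a point $y\ne\xs$ satisfies
\begin{equation}\label{eq:pz}
\Pb\left(\|g\|>\tfrac12\|\nabla f(y)\|\right)\ge\frac1{4\rho}.
\end{equation}
Let $R',k>0$. Query a point $y$ a total of $t$ times, and let $X$ count the answers of norm greater than $\mu R'/2$.
\begin{itemize}
\item[(1)] If $\|y-\xs\|>R'$, then $\Pb(X\le k)\le e^{k-t/(8\rho)}$.
\item[(2)] If $\|y-\xs\|\le\varepsilon R'$, then $\Pb(X>k)\le(4t\rho\kappa^2\varepsilon^2)^k$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $u=\nabla f(y)$, and let $p$ be the probability in \eqref{eq:pz}. The Cauchy--Schwarz inequality gives $\|u\|\le\E\|g\|\le\frac12\|u\|+\sqrt{\rho p}\,\|u\|$, which proves \eqref{eq:pz}.

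In case (1), we have $\|u\|>\mu R'$. Thus $\E e^{-X}\le(1-(1-e^{-1})/(4\rho))^t\le e^{-t/(8\rho)}$, and Markov's inequality applies. In case (2), we have $\|u\|\le L\varepsilon R'$, so each answer is counted with conditional probability at most $4\rho\kappa^2\varepsilon^2$. The bound is trivial if $4t\rho\kappa^2\varepsilon^2\ge1$. Otherwise it follows from a union bound over sets of $\lfloor k\rfloor+1$ answers.
\end{proof}

\subsection{Two Calibrated Solvers}
When a run fails the check, CLIMB abandons its guess. The probability of abandoning the correct guess enters the mean-square error, so it must be exponentially small in $T$. We therefore describe a solver by two exponents: its speed $a$ and its reliability $b$.

\begin{theorem}\label{thm:solvers}
There are an absolute constant $c_0\in(0,1/4]$ and two procedures, SAFE and FAST, with the following property. Each takes a point $x$, a radius $R>0$, an integer guess $\ell$ and a budget $t$. It makes at most $t$ oracle calls and returns a point $y$. If $\rho\le\ell$, $\|x-\xs\|\le R$ and $t\ge C\ell\kappa^3$, then
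\[
\Pb\left(\|y-\xs\|>Re^{-2at/\ell}\right)\le e^{-bt/\ell},
\]
where
\[
\text{(SAFE)}\quad a=\frac{c_0}{\kappa^3},\quad b=\frac{c_0}{\log^2\kappa},
\qquad\quad
\text{(FAST)}\quad a=\frac{c_0}{\sqrt\kappa},\quad b=\frac{c_0}{\kappa^{2/5}}.
\]
\end{theorem}

SAFE is built on normalized gradient descent, and FAST on an accelerated proximal iteration. Both are constructed in Section~\ref{sec:solvers}.

\begin{remark}[Why SHANG++ is not used directly]
Markov's inequality applied to the guarantee of SHANG++ gives $a$ and $b$ both of order $\kappa^{-1/2}$. With that bound, a failed run justifies abandoning a guess only if its length is of order $T$. We could then afford only a bounded number of wrong guesses. FAST has the same speed and a reliability that is larger by a power of $\kappa$.
\end{remark}

\subsection{CLIMB}
The method keeps a point $x$ and a radius $R$, which is meant to bound $\|x-\xs\|$. A \emph{trial} of a solver, with guess $\ell$ and length $t$, has three steps.
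\begin{enumerate}
\item Run the solver on $(x,R,\ell,t)$ to obtain $y$. Set $R'=Re^{-at/\ell}$, where $a$ is the speed of that solver.
\item Query $y$ a further $t$ times. The trial \emph{passes} if $\|y-x\|\le2R$ and at most $\sqrt T$ answers have norm greater than $\mu R'/2$.
\item If the trial passes, replace $(x,R)$ by $(y,R')$. Otherwise keep $(x,R)$.
\end{enumerate}
A trial is charged $2t$ calls.

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{CLIMB}
\KwIn{$x_0$, $\mu$, $L$, budget $T$, weights $w_0\ge w_1\ge\dots>0$ with $\sum_jw_j\le1$.}
Query $x_0$ a total of $\lfloor T/4\rfloor$ times, and set $R_0\gets\frac2\mu\max_k\|g_k\|$\;
$x\gets x_0$, $R\gets R_0$, $i\gets0$; if $R_0=0$, return $x_0$\;
\For{$j=0,1,2,\dots$}{
Make a SAFE trial with guess $2^j$ and length $\lfloor w_jT/8\rfloor$\;
\If{it passes}{
$i\gets i+1$\;
Make FAST trials with guess $2^j$ and length $\lfloor T/(16i^2)\rfloor$ until one fails\;}}
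Stop and return $\hat x_T=x$ as soon as the next trial has length zero or would exceed the budget\;
\end{algorithm}

\begin{theorem}\label{thm:climb}
There are absolute constants $c,C>0$ for which the following holds. Let the oracle have level $\rho$, and set
\[
w=w_{\lceil\log_2\rho\rceil},\qquad
\zeta=\frac1\rho\min\left\{\frac1{\sqrt\kappa},\frac w{\log^2\kappa}\right\}.
\]
For all $T\ge(\rho\kappa/w)^C$, the output of CLIMB satisfies
\begin{equation}\label{eq:mean}
\E\|\hat x_T-\xs\|^2\le e^{-c\zeta T}\|x_0-\xs\|^2
\end{equation}
and
\begin{equation}\label{eq:prob}
\Pb\left(\|\hat x_T-\xs\|^2>e^{-cT/(\rho\sqrt\kappa)}\|x_0-\xs\|^2\right)\le e^{-c\zeta T}.
\end{equation}
\end{theorem}

The complete argument is in Section~\ref{sec:climb}.

\begin{proof}[Proof outline]
The lengths are chosen so that the initial queries, the SAFE trials and the failed FAST trials use at most three quarters of the budget. Outside a rare event, the correct guess is never abandoned, and passed trials report true progress. A passed FAST trial with a smaller guess makes more progress than is required.

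The danger is that many wrong guesses pass the SAFE trial. The counter $i$ is then large, and the later FAST trials are too short to be trusted. In that case, however, the first guess that passed is smaller than $\rho$ by a factor exponential in $i$. Even the slow progress of SAFE, when confirmed at such a small guess, already gives the desired accuracy. So only $i\lesssim\log(\kappa/w)$ matters, and FAST is reliable enough for these values.
\end{proof}

The weights do not appear in the accuracy in \eqref{eq:prob}. They affect only the probability.

\begin{corollary}\label{cor:as}
Run CLIMB from $x_0$ with the budgets $2,4,8,\dots$ in turn, and let $\bar x_k$ be the latest output available after $k$ calls. For every $\rho$ and every oracle of level $\rho$,
\[
\limsup_{k\to\infty}\frac1k\log\|\bar x_k-\xs\|^2\le-\frac c{\rho\sqrt\kappa}\qquad\text{almost surely}.
\]
\end{corollary}

\section{Limits of Adaptation}\label{sec:limits}
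The constraint $\sum_jw_j\le1$ in CLIMB has a counterpart for all methods.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that every method has the following properties.
\begin{itemize}
\item[(1)] For each $T$ there is a function $H_T:[13,\infty)\to[0,\infty)$ with $\int_{13}^\infty H_T(\rho)\,d\rho\le CT$ such that, for each $\rho\ge13$, some function $f(x)=\frac L2\|x-\theta\|^2$ on $\R^3$ and some oracle of level $\rho$ give
\[
\Pb\left(\|\hat x_T-\xs\|>\frac{\|x_0-\xs\|}{2\log\rho}\right)\ge\frac14e^{-H_T(\rho)}.
\]
Here $x_0=0\ne\xs$, and the law of each answer depends only on the current query.
\item[(2)] The rate profile satisfies
\[
r(\rho)\le\frac5{\rho\sqrt\kappa}\quad\text{for all }\rho\ge1,\qquad\qquad\int_1^\infty r(\rho)\,d\rho\le C.
\]
\end{itemize}
\end{theorem}

The pointwise bound in (2) is the classical lower bound \cite{NY,Nes} combined with random erasure of answers. The erasure argument also appears in \cite{LDG}. The new statements are (1) and the integral bound. Full proofs are in Section~\ref{sec:lower}.

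\begin{proof}[Proof outline]
Run the method on the reference answers $L(x-Ze_1)$, where $\Pb(Z>z)=1/z$ for $z\ge1$. The variable $Z$ has infinite mean. When it is truncated at $\rho$, its mean is about $\log\rho$ and its variance is about $\rho$. The same data thus resemble, for every $\rho$, an oracle of level $\rho$ whose minimizer lies near $(\log\rho)e_1$.

A query at distance $D$ from that minimizer yields relative entropy of order $1/(\rho D^2)$ against this explanation, up to logarithms of $D$. The candidate minimizers are spread along a line, so one query cannot be close to many of them. Integrating over $\rho$ gives a bounded amount of information per query.
\end{proof}

Comparing many alternatives with one reference law is the method used by Carpentier and Locatelli~\cite{CL} for fixed-budget bandits. Related obstructions are known for universal restart schedules \cite{LSZ} and for estimating a mean at several confidence levels at once \cite{DLLO}.

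Combining Theorems~\ref{thm:climb} and~\ref{thm:lower} gives the integral test.

\begin{corollary}\label{cor:test}
Let $\lambda:[1,\infty)\to(0,\infty)$ be such that $\rho\lambda(\rho)$ is nonincreasing.
\begin{itemize}
\item[(1)] If $\lambda(\rho)\le1/(\rho\sqrt\kappa)$ for all $\rho$ and $\int_1^\infty\lambda\le1/\log^2\kappa$, then CLIMB with suitable weights has $r\ge c\lambda$.
\item[(2)] For fixed $\kappa$, a method with $\inf_\rho r(\rho)/\lambda(\rho)>0$ exists if and only if $\int_1^\infty\lambda<\infty$.
\end{itemize}
\end{corollary}

For example, no method attains a positive multiple of $1/(\rho\log(2\rho))$. For each $\varepsilon>0$, CLIMB attains a positive multiple of $1/(\rho\log^{1+\varepsilon}(2\rho))$.

\begin{corollary}\label{cor:price}
Define the price of an unknown level in $[1,\bar\rho]$ by
\[
\Pi(\kappa,\bar\rho)=\inf_{\text{methods}}\ \sup_{1\le\rho\le\bar\rho}\ \frac1{\rho\sqrt\kappa\,r(\rho)}.
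\]
Then
\[
c\left(1+\frac{\log\bar\rho}{\sqrt\kappa}\right)\le\Pi(\kappa,\bar\rho)\le C\left(1+\frac{\log^2\kappa\,\log\bar\rho}{\sqrt\kappa}\right).
\]
\end{corollary}

Thus the range of levels that one method can cover at constant cost grows rapidly with the condition number. For large $\kappa$ it contains every level that is polynomial in $\kappa$.

\section{Convergence Analysis}\label{sec:analysis}

\subsection{Proof of Theorem~\ref{thm:solvers}}\label{sec:solvers}
All guarantees in this subsection assume $\rho\le\ell$. The bounds on the number of calls hold for every oracle.

We use the majority rule of Nemirovski and Yudin~\cite{NY}. Given a finite list of points, assign to each the radius of the smallest closed ball around it that contains more than half of the list. The \emph{majority point} is the first point of least radius. If more than half of the list lies within $\varepsilon$ of some $p$, then the majority point lies within $3\varepsilon$ of $p$. Indeed, its radius is at most $2\varepsilon$, and its ball contains one of those points.

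\begin{lemma}\label{lem:mom}
Let $0<\delta\le1$ and $h\ge1$. With at most $C\ell h/\delta^2$ calls at $y$, one can compute $\hat g$ such that $\|\hat g-\nabla f(y)\|\le\delta\|\nabla f(y)\|$ with probability at least $1-e^{-h}$.
\end{lemma}

\begin{proof}
Form $k=\lceil h\rceil$ means of $\lceil576\ell/\delta^2\rceil$ answers each, and take their majority point. Each mean has error greater than $\frac\delta3\|\nabla f(y)\|$ with conditional probability at most $1/64$. This happens for at least half of them with probability at most $2^k64^{-k/2}\le e^{-h}$.
\end{proof}

We first reduce the theorem to the construction of a single reliable stage.

\begin{definition}
Let $\Lambda\ge3$ and $13\le h\le n$. An \emph{$(n,\Lambda,h)$-stage} takes $(x,R,\ell)$, makes at most $\ell n$ calls, and returns a point $y$. Whenever $\rho\le\ell$ and $\|x-\xs\|\le R$, it satisfies
\[
\Pb\left(\|\nabla f(y)\|>\frac{\mu R}{4\Lambda}\right)\le e^{-h}.
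\]
\end{definition}

A long run contains some failed stages. We recover from them by letting the radius move in both directions, as in search with noisy comparisons \cite{FRPU}.

\begin{lemma}\label{lem:walk}
An $(n,\Lambda,h)$-stage yields a solver with the guarantee of Theorem~\ref{thm:solvers} for $t\ge C\ell n$, with $a=c(\log\Lambda)/n$ and $b=ch/n$.
\end{lemma}

\begin{proof}
One round runs the stage from the current pair $(x,R)$ and applies Lemma~\ref{lem:mom} at its output $y$, with $\delta=1/2$ and the same $h$. If $\|y-x\|\le2R$ and $\|\hat g\|\le\mu R/(2\Lambda)$, the round accepts and moves to $(y,R/\Lambda)$. Otherwise it rejects and moves to $(x,\Lambda R)$. A round costs at most $C_1\ell n$ calls, with $C_1$ absolute. The solver performs $N=\lfloor t/(C_1\ell n)\rfloor$ rounds and returns the final $x$.

Let $R_{\rm in}$ be the input radius, and write the current radius as $R=\Lambda^pR_{\rm in}$. Let $q$ be the least nonnegative integer with $\|x-\xs\|\le\Lambda^qR$, and put $\Psi=p+2q$. Initially $\Psi=0$, and at all times $\|x-\xs\|\le\Lambda^\Psi R_{\rm in}$.

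Call a round bad if $\hat g$ is inaccurate, or if $q=0$ and the stage misses its target. This has conditional probability at most $2e^{-h}$.

In a good round, acceptance implies $\|\nabla f(y)\|\le\mu R/\Lambda$. The new $q$ is then zero, and $\Psi$ falls by at least one. A good round with $q=0$ does accept, because $\|\hat g\|\le3\mu R/(8\Lambda)$ and $\|y-x\|\le R+R/(4\Lambda)$. A rejection with $q\ge1$ raises $p$ by one and lowers $q$ by one. Hence every good round lowers $\Psi$ by at least one.

In a bad round, rejection raises $\Psi$ by at most one. Acceptance gives $\|y-\xs\|\le(\Lambda^q+2)R\le\Lambda^{q+2}(R/\Lambda)$, so it raises $\Psi$ by at most three.

If at most $N/8$ rounds are bad, we therefore end with $\Psi\le-N/2$. The opposite event has probability at most $2^N(2e^{-h})^{N/8}\le e^{-hN/16}$, since $h\ge13$. Finally, $N\ge t/(2C_1\ell n)$ when $t\ge C_1\ell n$.
\end{proof}

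\subsubsection{The stage for SAFE}
We use mini-batch normalized gradient descent; see, for example, \cite{HLS}. The analysis rests on a Lyapunov function that decreases at a constant rate along exact normalized steps and whose Lipschitz constant is only $O(\log\kappa)$. This limits the damage that a single wrong step can cause.

\begin{lemma}\label{lem:safe}
There is an $(n,4,h)$-stage with $n\le C\kappa^2\log^2\kappa$ and $h/n\ge c/\log^2\kappa$.
\end{lemma}

\begin{proof}
Let $I$ be the least positive integer with $2^I\ge864I\kappa^2$, so that $I\le C\log\kappa$. Set
\[
G=\frac{\mu R}{48\kappa},\qquad s=\frac G{16L},\qquad N=\left\lceil\frac{16IR}s\right\rceil=\lceil12288I\kappa^2\rceil.
\]
Starting from $z_0=x$, let $\bar g_k$ be the mean of $200I\ell$ answers at $z_k$, and put
\[
z_{k+1}=z_k-sd_k,\qquad d_k=\bar g_k/\|\bar g_k\|,
\]
with the convention $0/0=0$. Return the majority point of $z_0,\dots,z_{N-1}$. Write $u_k=\nabla f(z_k)$ and $\hat u_k=u_k/\|u_k\|$. Since $Ns\le17IR$, we always have $\|u_k\|\le18ILR\le2^IG$.

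\emph{The Lyapunov function.} For $\Gamma>0$, consider the Lipschitz envelope
\[
F_\Gamma(z)=\min_y\{f(y)+\Gamma\|z-y\|\}.
\]
It is convex and $\Gamma$-Lipschitz, and its minimum is $F_\Gamma(\xs)=f(\xs)$. Its conjugate is the conjugate of $f$ restricted to the ball of radius $\Gamma$. This conjugate is $1/L$-strongly convex, so $F_\Gamma$ is $L$-smooth.

If $\|\nabla f(z)\|\le\Gamma$, then $\nabla F_\Gamma(z)=\nabla f(z)$. Otherwise the minimizing $y$ differs from $z$, and $\nabla F_\Gamma(z)=\nabla f(y)=\Gamma(z-y)/\|z-y\|$. Using $\langle\nabla f(z)-\nabla f(y),z-y\rangle\ge0$, we obtain in both cases
\begin{equation}\label{eq:envelope}
\langle\nabla F_\Gamma(z),\nabla f(z)\rangle\ge\min\{\Gamma,\|\nabla f(z)\|\}^2.
\end{equation}
Define
\[
\Phi(z)=\sum_{i=0}^{I-1}\frac{F_{2^iG}(z)-f(\xs)}{2^iG}.
\]
Then $\Phi\ge0$, $\|\nabla\Phi\|\le I$, $\Phi(z_0)\le IR$, and $\Phi$ is $(2L/G)$-smooth. If $\|u_k\|\ge G$, some $i<I$ satisfies $2^iG\le\|u_k\|\le2^{i+1}G$. By \eqref{eq:envelope}, this term contributes at least $1/2$ to $\langle\nabla\Phi(z_k),\hat u_k\rangle$. All the terms are nonnegative for every $k$. Hence
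\begin{equation}\label{eq:drift}
\Phi(z_{k+1})\le\Phi(z_k)-\frac s2\mathbf 1_{\{\|u_k\|\ge G\}}+2IsY_k+\frac s{16},
\end{equation}
where $Y_k=\langle\nabla\Phi(z_k),\hat u_k-d_k\rangle/(2I)\in[-1,1]$.

\emph{The noise term.} Condition on the history before step $k$ and omit the index. If $u=0$, then $Y=0$. Otherwise rescale so that $\|u\|=1$. Then $\E\|\bar g-u\|^2\le\nu:=1/(200I)$. We have $\|d-u\|\le2\|\bar g-u\|$, and $\bar g=\|\bar g\|d$ gives
\[
u-\E d=(\E\|\bar g\|-1)u+\E\left[(\|\bar g\|-1)(d-u)\right].
\]
Since $0\le\E\|\bar g\|-1\le\nu/2$, it follows that $\|u-\E d\|\le5\nu/2$. Thus $\E Y\le5\nu/4$ and $\E Y^2\le\nu$, and so $\E e^Y\le1+\E Y+\E Y^2\le e^{3\nu}$. Markov's inequality now gives
\[
\Pb\left(\sum_{k<N}Y_k>\frac N{32I}\right)\le e^{3\nu N-N/(32I)}\le e^{-N/(64I)}.
\]

Outside this event, summing \eqref{eq:drift} and using $IR/s\le N/16$ shows that $\|u_k\|\ge G$ for at most $3N/8$ indices. More than half of the iterates then lie within $G/\mu$ of $\xs$. The majority point $y$ therefore satisfies $\|\nabla f(y)\|\le3\kappa G=\mu R/16$. Take $n=200IN$ and $h=N/(64I)$.
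\end{proof}

\subsubsection{The stage for FAST}
We split an accelerated run into proximal steps, each of which can be checked and repeated separately. Davis et al.~\cite{DDXZ} also combine proximal steps with robust estimation to raise confidence.

We start from a standard estimate of the kind proved in \cite{VBS}.

\begin{lemma}\label{lem:agd}
Let $\phi$ be convex and $\bar L$-smooth, with minimizer $y^\star$. Suppose that unbiased estimates $g$ of $\nabla\phi$ satisfy $\E\|g\|^2\le2\|\nabla\phi\|^2+\nu^2$. From a point $y_0$ and $n$ such estimates, one can compute $y_n$ with
\[
\E\phi(y_n)-\phi(y^\star)\le\frac{8\bar L\|y_0-y^\star\|^2}{n^2}+\frac{n\nu^2}{4\bar L}.
\]
\end{lemma}

\begin{proof}
Let $\eta=1/(2\bar L)$, $A_k=\eta k(k+1)/8$ and $\alpha_k=A_{k+1}-A_k$, so that $\alpha_k^2\le\eta A_{k+1}/2$. Set $v_0=y_0$ and
\[
z_k=\frac{A_ky_k+\alpha_kv_k}{A_{k+1}},\qquad y_{k+1}=z_k-\eta g_k,\qquad v_{k+1}=v_k-\alpha_kg_k,
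\]
where $g_k$ estimates $u_k=\nabla\phi(z_k)$. Convexity gives
\[
A_{k+1}(\phi(z_k)-\phi(y^\star))-A_k(\phi(y_k)-\phi(y^\star))\le\alpha_k\langle u_k,v_k-y^\star\rangle.
\]
Conditionally on the past, smoothness gives $\E\phi(y_{k+1})\le\phi(z_k)-\eta\|u_k\|^2+\frac\eta4\E\|g_k\|^2$. Hence $V_k=A_k(\phi(y_k)-\phi(y^\star))+\frac12\|v_k-y^\star\|^2$ satisfies
\[
\E V_{k+1}-V_k\le\eta A_{k+1}\left(\tfrac12\E\|g_k\|^2-\|u_k\|^2\right)\le\tfrac12\eta A_{k+1}\nu^2.
\]
Sum over $k<n$ and divide by $A_n$.
\end{proof}

The next lemma computes a proximal point with a small relative residual and no logarithmic overhead. It adapts recursive regularization \cite{AZ,LOZ} to noise that scales with $\nabla f$, which does not vanish at the proximal point.

\begin{lemma}\label{lem:prox}
Let $z\in\R^d$ and $0<K\le L$. With at most $C\ell\sqrt{L/K}$ calls, one can compute a point $y$ such that, with probability at least $1/2$,
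\begin{equation}\label{eq:residual}
\|\nabla f(y)+K(y-z)\|\le\tfrac14\|\nabla f(y)\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $K_i=2^iK$, and let $S\ge0$ be the least index with $K_S\ge L$. Fix $\varepsilon=1/250$ and $B=3\varepsilon^{-3}$. Put $y_{-1}=z$ and
\[
\phi_0=f+\frac K2\|\cdot-z\|^2,\qquad\phi_i=\phi_{i-1}+\frac{K_{i-1}}2\|\cdot-y_{i-1}\|^2\quad(1\le i\le S).
\]
Here $y_i$ is obtained by applying Lemma~\ref{lem:agd} to $\phi_i$, starting from $y_{i-1}$, with $n_i=\lceil7\varepsilon^{-1}\sqrt{L/K_i}\rceil$ estimates. Each estimate is the mean of $B\ell$ answers plus the exact gradient of the quadratic terms. The total cost is at most $C\ell\sqrt{L/K}$, and we return $y_S$.

The function $\phi_i$ is $K_i$-strongly convex and $3L$-smooth. Let $y_i^\star$ be its minimizer, and put
\[
e_i=\|y_i-y_i^\star\|,\qquad e_{-1}=\|z-y_0^\star\|,\qquad U_i=\|\nabla f(y_i^\star)\|.
\]
Note that $U_0=Ke_{-1}$. For $\psi\in\{f,\phi_0\}$, the vector $\nabla\phi_i(y)$ equals $\nabla\psi(y)-\nabla\psi(y_i^\star)$ plus a nonnegative multiple of $y-y_i^\star$. Monotonicity of $\nabla\psi$ gives
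\begin{equation}\label{eq:mono}
\|\nabla\psi(y)-\nabla\psi(y_i^\star)\|\le\|\nabla\phi_i(y)\|\qquad\text{for all }y.
\end{equation}
For $i\ge1$, the inequalities $\phi_i(y_i^\star)\le\phi_i(y_{i-1}^\star)$ and $\phi_{i-1}(y_i^\star)\ge\phi_{i-1}(y_{i-1}^\star)$ give $\|y_{i-1}-y_i^\star\|\le e_{i-1}$. Hence $\|\nabla\phi_{i-1}(y_i^\star)\|\le K_{i-1}e_{i-1}$. Telescoping with \eqref{eq:mono}, and using $\|\nabla\phi_S(y_S)\|\le2K_Se_S$, we obtain
\begin{equation}\label{eq:telescope}
U_i\le U_0+\sum_{j=0}^{i-1}K_je_j,\qquad\|\nabla\phi_0(y_S)\|\le2\sum_{j=0}^SK_je_j.
\end{equation}

By \eqref{eq:mono}, the estimate of $\nabla\phi_i(y)$ has variance at most $\frac2B(\|\nabla\phi_i(y)\|^2+U_i^2)$. So Lemma~\ref{lem:agd} applies with $\nu^2=2U_i^2/B$. Using strong convexity and $n_i\le9\varepsilon^{-1}\sqrt{L/K_i}$, we get
\[
K_i^2\,\E e_i^2\le\varepsilon^2K_i^2\,\E e_{i-1}^2+\varepsilon^2\sqrt{K_i/L}\ \E U_i^2.
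\]
Let $\Sigma=\sum_{i=0}^SK_i(\E e_i^2)^{1/2}$, which is finite by induction. Take square roots and sum over $i$. By \eqref{eq:telescope} and $\sum_{i\le S}(K_i/L)^{1/4}\le8$,
\[
\Sigma\le\varepsilon U_0+2\varepsilon\Sigma+8\varepsilon(U_0+\Sigma).
\]
Thus $\Sigma\le U_0/24$ and $\E\|\nabla\phi_0(y_S)\|\le U_0/12$. With probability at least $1/2$, we have $\|\nabla\phi_0(y_S)\|\le U_0/6$. On this event, \eqref{eq:mono} gives $\|\nabla f(y_S)\|\ge5U_0/6$, and \eqref{eq:residual} follows.
\end{proof}

The outer iteration is of Monteiro--Svaiter type \cite{MS}, with the $v$-update and Lyapunov function used for SHANG in \cite{YCF}. It tolerates a relative gradient error of order $\sqrt\alpha$, where $\alpha$ is its rate. The same tolerance appears for inexact gradient methods in \cite{VTG}.

\begin{lemma}\label{lem:fast}
There is an $(n,2\kappa,h)$-stage with $n\le C\sqrt\kappa\log\kappa$ and $h=13\kappa^{1/6}$.
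\end{lemma}

\begin{proof}
Set
\[
K=\mu\kappa^{1/3},\qquad\alpha=\sqrt{\frac\mu{8K}},\qquad\delta=\min\{\sqrt\alpha,\tfrac18\},\qquad M=\lceil C_2\kappa^{1/6}\log\kappa\rceil.
\]
Choose the absolute constant $C_2$ so that $e^{\alpha M/16}\ge128\kappa^4$ and $e^{-M/8}\le e^{-h}/2$.

Start with $y=v=x$ and make $M$ attempts. In each attempt, apply Lemma~\ref{lem:prox} at $z=(y+\alpha v)/(1+\alpha)$ to obtain $y'$. Then use Lemma~\ref{lem:mom} to estimate $u=\nabla f(y')$ by $\hat g$, with relative error $\delta$ and failure probability $e^{-h}/(2M)$. If
\begin{equation}\label{eq:accept}
\|\hat g+K(y'-z)\|\le\tfrac12\|\hat g\|,
\end{equation}
replace $(y,v)$ by $(y',v')$, where
\[
v'=\frac{v-(\alpha/\mu)\hat g+\alpha y'}{1+\alpha}.
\]
Otherwise keep $(y,v)$. Return the final $y$. Each attempt costs at most $C\ell\kappa^{1/3}$ calls, which gives the bound on $n$.

By a union bound and the Azuma--Hoeffding inequality, the following event has probability at least $1-e^{-h}$: all estimates $\hat g$ are accurate, and at least $M/4$ attempts satisfy \eqref{eq:residual}. We work on this event.

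An attempt that satisfies \eqref{eq:residual} is accepted, because the left side of \eqref{eq:accept} is at most $\frac38\|u\|\le\frac37\|\hat g\|$. Conversely, every accepted attempt has $\|u+K(y'-z)\|\le\frac{11}{16}\|u\|$, and therefore
\begin{equation}\label{eq:ms}
\langle u,z-y'\rangle\ge\frac{\|u\|^2}{4K}=\frac{2\alpha^2}\mu\|u\|^2.
\end{equation}

Let $\mathcal E=f(y)-f(\xs)+\frac\mu2\|v-\xs\|^2$, and let $\mathcal E'$ be its value after an accepted attempt. Convexity and strong convexity at $y'$ give
\begin{align*}
(1+\alpha)(f(y')-f(\xs))\le{}&f(y)-f(\xs)+(1+\alpha)\langle u,y'-z\rangle\\
&+\alpha\langle u,v-\xs\rangle-\frac{\alpha\mu}2\|y'-\xs\|^2.
\end{align*}
Convexity of the squared norm gives
\[
(1+\alpha)\|v'-\xs\|^2\le\|v-\xs-(\alpha/\mu)\hat g\|^2+\alpha\|y'-\xs\|^2.
\]
Combine these with \eqref{eq:ms}, $\|\hat g\|^2\le2\|u\|^2$ and Young's inequality:
\[
(1+\alpha)\mathcal E'\le\mathcal E-\frac{\alpha^2}\mu\|u\|^2+\alpha\delta\|u\|\|v-\xs\|\le\left(1+\frac{\delta^2}2\right)\mathcal E.
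\]
Since $\delta^2\le\alpha\le1$, we have $\mathcal E'\le e^{-\alpha/4}\mathcal E$. Initially $\mathcal E\le LR^2$. The final point therefore satisfies
\[
\|\nabla f(y)\|^2\le2L^2R^2e^{-\alpha M/16}\le\left(\frac{\mu R}{8\kappa}\right)^2.\qedhere
\]
\end{proof}

Apply Lemma~\ref{lem:walk} to the stages of Lemmas~\ref{lem:safe} and~\ref{lem:fast}. Since $\kappa^2\log^2\kappa\le C\kappa^3$ and $\kappa^{1/3}\log\kappa\le C\kappa^{2/5}$, Theorem~\ref{thm:solvers} follows.

\subsection{Proof of Theorem~\ref{thm:climb}}\label{sec:climb}
Put
\[
D_0=\|x_0-\xs\|,\qquad j^\star=\lceil\log_2\rho\rceil,\qquad m=\lceil\log_2(\kappa^3/w)\rceil,\qquad\gamma=\frac{c_0}{32\rho\sqrt\kappa}.
\]
Then $\rho\le2^{j^\star}<2\rho$. If $D_0=0$, all initial answers vanish and the method returns $\xs$, so assume $D_0>0$. Each inequality below that needs $T$ to be large holds for $T\ge(\rho\kappa/w)^C$.

\emph{The initial radius.} By \eqref{eq:pz} and the second-moment bound,
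\begin{equation}\label{eq:initial}
\Pb(R_0<D_0)\le e^{-\lfloor T/4\rfloor/(4\rho)},\qquad\E R_0^2\le T\rho\kappa^2D_0^2.
\end{equation}
There are at most $T/2$ trials. Each moves $x$ by at most $2R$, and $R$ never increases. Hence every pair $(x,R)$ held by CLIMB satisfies
\begin{equation}\label{eq:move}
\|\hat x_T-\xs\|\le\|x-\xs\|+TR.
\end{equation}

\emph{Errors in the trials.} Call a trial \emph{monitored} if $j\le j^\star$ and it is either a SAFE trial or a FAST trial with $i\le m$. Since the weights are nonincreasing, a monitored SAFE trial has length $t\ge wT/16$. A monitored FAST trial has length $t\ge T/(32m^2)$. We say that a monitored trial \emph{errs} if one of the following occurs:
\begin{itemize}
\item[(i)] it passes although $\|y-\xs\|>R'$;
\item[(ii)] it fails although $j=j^\star$ and $\|x-\xs\|\le R$.
\end{itemize}
By Lemma~\ref{lem:check}(1), event (i) has conditional probability at most $e^{\sqrt T-t/(8\rho)}$. For (ii), put $\ell=2^{j^\star}$. If the solver meets the bound of Theorem~\ref{thm:solvers}, then $\|y-x\|\le2R$, and Lemma~\ref{lem:check}(2) applies with $\varepsilon=e^{-at/\ell}$. So (ii) has conditional probability at most
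\[
e^{-bt/\ell}+\left(4t\rho\kappa^2e^{-2at/\ell}\right)^{\sqrt T}\le e^{-bt/\ell}+e^{-t/\ell}.
\]
Here we used $4t\rho\kappa^2\le e^{at/\ell}$ and $a\sqrt T\ge1$. As $b\le1$, a monitored trial errs with conditional probability at most $3e^{\sqrt T-bt/(8\rho)}$.

For SAFE, we have $bt\ge cwT/\log^2\kappa$. For FAST, let $X=\max\{\sqrt\kappa,1/w\}$. Then $\kappa^{2/5}m^2\le CX^{4/5}\log^2(2X)\le CX$, so $bt\ge cT/X$. In both cases $bt/\rho\ge c\zeta T$. By a union bound, conditionally on the initial answers,
\begin{equation}\label{eq:errors}
\Pb(\text{some monitored trial errs})\le e^{-c\zeta T}.
\end{equation}

\emph{Progress without errors.} Suppose that $R_0\ge D_0$ and that no monitored trial errs. We claim that
\begin{equation}\label{eq:good}
\|\hat x_T-\xs\|\le(T+1)R_0e^{-\gamma T}.
\end{equation}

Suppose first that a SAFE trial passes at some $j\le j^\star-m$. It is monitored, so immediately afterwards $\|x-\xs\|\le R$. Moreover,
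\[
\log\frac{R_0}R\ge\frac{c_0}{\kappa^3}\cdot\frac{wT}{16}\cdot\frac{2^m}{2^{j^\star}}\ge\frac{c_0T}{32\rho}\ge\gamma T.
\]
Then \eqref{eq:move} gives \eqref{eq:good}, whatever happens later.

Otherwise $i\le m$ as long as $j\le j^\star$, so all trials with $j\le j^\star$ are monitored. The inequality $\|x-\xs\|\le R$ is preserved through these trials, and no trial with $j=j^\star$ fails. Thus $j$ never exceeds $j^\star$, and the method stops because a trial would exceed the budget.

Count this last, refused trial as a failed one. The total charge then exceeds $T$. The initial queries cost at most $T/4$, and the SAFE trials cost at most $\sum_jw_jT/4\le T/4$. There is at most one failed FAST trial for each value of $i$, so these cost at most $\sum_iT/(8i^2)<T/4$. The passed FAST trials therefore have total length at least $T/8$. Each has a guess smaller than $2\rho$, so the final radius is at most $R_0e^{-c_0T/(16\rho\sqrt\kappa)}$. This proves \eqref{eq:good}.

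\emph{Conclusion.} By \eqref{eq:move}, we always have $\|\hat x_T-\xs\|\le(T+1)\max\{D_0,R_0\}$. Combining this with \eqref{eq:errors} and \eqref{eq:good} gives
\[
\E\|\hat x_T-\xs\|^2\le(T+1)^2\left[\left(e^{-2\gamma T}+e^{-c\zeta T}\right)\E R_0^2+D_0^2\,\Pb(R_0<D_0)\right].
\]
Now \eqref{eq:initial} and $\gamma\ge c\zeta$ prove \eqref{eq:mean}. Markov's inequality also gives
\[
\Pb\left((T+1)R_0>e^{\gamma T/2}D_0\right)\le(T+1)^2T\rho\kappa^2e^{-\gamma T}.
\]
Together with \eqref{eq:initial}, \eqref{eq:errors} and \eqref{eq:good}, this proves \eqref{eq:prob}.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
Let $e_1$ be the first coordinate vector of $\R^3$. Let $Q$ be the law of $Ze_1$, where $Z$ has density $z^{-2}$ on $[1,\infty)$. Define
\[
\psi(D)=\frac{36+2(4+2|\log D|)^2}{D^2},\qquad\psi(0)=\infty.
\]
The first lemma shows that $Q$ is close to an admissible noise law at every level.

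\begin{lemma}\label{lem:pareto}
Let $s\ge12$, $D>0$ and $\theta=\log(s/12)e_1+\omega$ with $\|\omega\|\le1$. There is a law $P$ on $\R^3$, depending measurably on these parameters, such that
\[
\E_PY=\theta,\qquad\E_P\|Y-\theta\|^2\le sD^2,\qquad\KL(Q\|P)\le\psi(D)/s.
\]
\end{lemma}

\begin{proof}
Put $V=sD^2$, $M=\max\{1,V/12\}$ and $W=\min\{1,M^2/Z^2\}$. Direct integration gives
\begin{gather*}
\E W=1-\frac2{3M},\qquad\E[ZW]=\log M+\frac12,\\
\E[Z^2W]\le2M,\qquad\E\log\frac1W=\frac2M.
\end{gather*}
Let $\tilde Q$ have density $W/\E W$ with respect to $Q$. Its variance $v$ is at most $6M$. Its mean is $\bar ze_1$, where $|\bar z-\log M|\le3$. Since $s\ge12$, we also have $|\log M-\log(s/12)|\le2|\log D|$. The vector $\beta=\theta-\bar ze_1$ therefore satisfies $\|\beta\|\le4+2|\log D|$.

We correct the mean with one atom:
\[
P=\frac1{1+\tau}\tilde Q+\frac\tau{1+\tau}\delta_{\theta+\beta/\tau},\qquad\tau=\frac{12+2\|\beta\|^2}V.
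\]
Then $\E_PY=\theta$ and
\[
\E_P\|Y-\theta\|^2=\frac v{1+\tau}+\frac{\|\beta\|^2}\tau.
\]
The second term is at most $V/2$. The first is also at most $V/2$: if $V\ge12$, then $v\le V/2$, and otherwise $v/(1+\tau)\le6/\tau\le V/2$. Finally, $dQ/dP\le(1+\tau)/W$, so
\[
\KL(Q\|P)\le\tau+\frac2M\le\frac{36+2\|\beta\|^2}V\le\frac{\psi(D)}s.\qedhere
\]
\end{proof}

The second lemma bounds the information in one query, summed over all levels.

\begin{lemma}\label{lem:line}
Let $\omega$ be uniform on the unit ball of $\R^3$. For all $x\in\R^3$,
\[
\E\,\psi(\|x-\omega\|)\le C,\qquad\int_{\R}\E\,\psi(\|x-te_1-\omega\|)\,dt\le C.
\]
\end{lemma}

\begin{proof}
The first bound holds because $\int_0^1\psi(D)D^2\,dD<\infty$ and $\psi$ is bounded on $[1,\infty)$. By Tonelli's theorem, the second quantity is at most $C\int_{\mathcal C}\psi(\|x-\theta\|)\,d\theta$, where $\mathcal C$ is the cylinder of radius one around $\R e_1$. The region $\|x-\theta\|\le1$ again contributes a constant. For $i\ge0$, the part of $\mathcal C$ with $2^i<\|x-\theta\|\le2^{i+1}$ has volume at most $\pi2^{i+2}$, and $\psi\le C(i+1)^24^{-i}$ there. These contributions are summable.
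\end{proof}

\paragraph{Proof of part (1)}
Add idle queries so that the method makes exactly $T$ queries, which we denote by $X_1,\dots,X_T$. Let $\omega$ be uniform on the unit ball, let $s=\rho-1\ge12$, and put $\theta_s=\log(s/12)e_1+\omega$. We compare two joint laws of $\omega$ and the transcript. In both, the answer at $x$ is $L(x-Y)$.

Under $\mathbb Q$, the vectors $Y$ are independent with law $Q$, and they are independent of $\omega$. This law does not depend on $s$.

Under $\Pb_s$, the vector $Y$ is drawn from the law in Lemma~\ref{lem:pareto}, with $\theta=\theta_s$ and $D=\|x-\theta_s\|$. If $D=0$, we take $Y=\theta_s$. For each fixed $\omega$, this is an oracle of level $\rho$ for $f(x)=\frac L2\|x-\theta_s\|^2$.

The chain rule for relative entropy gives
\[
\KL(\mathbb Q\|\Pb_s)\le J_T(s):=\frac1s\sum_{k=1}^T\E_{\mathbb Q}\,\psi(\|X_k-\theta_s\|).
\]
Under $\mathbb Q$, the queries are independent of $\omega$. By Lemma~\ref{lem:line}, $J_T(s)$ is finite, and the substitution $t=\log(s/12)$ gives
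\[
\int_{12}^\infty J_T(s)\,ds\le CT.
\]

Let $A$ be the event $\|\hat x_T-\theta_s\|>1/2$. Under $\mathbb Q$, the output is independent of $\omega$, so a comparison of volumes gives $\mathbb Q(A)\ge7/8$. The data-processing inequality yields
\[
J_T(s)\ge\mathbb Q(A)\log\frac1{\Pb_s(A)}-\log2.
\]
Hence $\Pb_s(A)\ge\frac14e^{-2J_T(s)}$. The same bound then holds for some fixed $\omega$ with $\theta_s\ne0$. Since $\|\theta_s\|\le1+\log(s/12)\le\log\rho$, part (1) follows with $H_T(\rho)=2J_T(\rho-1)$. This proof also covers methods with internal randomness: it suffices to include the seed in the transcript.

\paragraph{Proof of part (2)}
For the pointwise bound, let the oracle return $\rho\nabla f(x)$ with probability $1/\rho$, and otherwise erase the answer and return zero. This oracle has level $\rho$. Put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For orthonormal vectors $u_1,\dots,u_{T+1}$ and $z_i=\langle u_i,x\rangle$, define
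\[
f(x)=\frac{L-\mu}8\left[(1-z_1)^2+\sum_{i=1}^T(z_i-z_{i+1})^2+(1-q)z_{T+1}^2\right]+\frac\mu2\|x\|^2.
\]
Then $f\in\mathcal S_{\mu,L}$ and $\xs=\sum_iq^iu_i$. If $z_i=0$ for all $i>j$, then $\nabla f(x)$ depends only on $x$ and $u_1,\dots,u_{j+1}$.

Take $x_0=0$ and $d=(T+1)(2^T+1)$. For $j=0,\dots,T$ in turn, choose $u_{j+1}$ orthogonal to $u_1,\dots,u_j$ and to every query or output that the method produces after at most $j$ unerased answers, under any of the $2^T$ erasure patterns. By the preceding observation, these points are determined by $u_1,\dots,u_j$, so the construction is well defined.

If $B$ answers are unerased, then $\hat x_T$ is orthogonal to $u_{B+1}$. Thus $\|\hat x_T-\xs\|^2\ge q^{2B+2}\ge(1-q^2)q^{2B}\|\xs\|^2$. Since $\E B=T/\rho$, Jensen's inequality gives $\mathcal R_T(\rho)\ge(1-q^2)q^{2T/\rho}$. For $\kappa\ge2$, it follows that
\[
r(\rho)\le\frac2\rho\log\frac1q\le\frac5{\rho\sqrt\kappa}.
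\]

This also bounds $\int_1^{13}r$. For $\rho\ge13$, part (1) gives $\mathcal R_T(\rho)\ge e^{-H_T(\rho)}/(16\log^2\rho)$, so $r(\rho)\le\liminf_TH_T(\rho)/T$. Fatou's lemma gives $\int_{13}^\infty r\le C$, which completes the proof.

\subsection{Proof of Corollaries~\ref{cor:as}, \ref{cor:test} and~\ref{cor:price}}
The probabilities in \eqref{eq:prob} are summable over $T=2,4,8,\dots$. By the Borel--Cantelli lemma, almost surely all but finitely many runs reach the accuracy stated there. After $k\ge2$ calls, the latest completed run has budget at least $k/4$. This proves Corollary~\ref{cor:as}.

For Corollary~\ref{cor:test}(1), put $\varphi(\rho)=\rho\lambda(\rho)$ and
\[
w_j=\tfrac16\log^2\kappa\cdot\varphi\left(\max\{1,2^{j-1}\}\right).
\]
These weights are positive and nonincreasing. Since $\varphi$ is nonincreasing,
\[
\sum_jw_j\le\frac{\log^2\kappa}6\left(\frac2{\sqrt\kappa}+\frac1{\log2}\int_1^\infty\lambda\right)\le\frac16\left(\frac{32}{e^2}+\frac1{\log2}\right)<1.
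\]
Also $w_{\lceil\log_2\rho\rceil}\ge\frac16\varphi(\rho)\log^2\kappa$. Hence $\zeta\ge\lambda(\rho)/6$, and \eqref{eq:mean} applies. For part (2), if $\lambda$ is integrable, a small multiple of it satisfies the hypotheses of part (1). The converse follows from Theorem~\ref{thm:lower}(2).

For Corollary~\ref{cor:price}, suppose that $r(\rho)\ge1/(p\rho\sqrt\kappa)$ on $[1,\bar\rho]$. Theorem~\ref{thm:lower}(2) gives $p\ge1/5$ and $\log\bar\rho\le Cp\sqrt\kappa$, which is the lower bound. For the upper bound, let $J=\lceil\log_2\bar\rho\rceil$ and apply \eqref{eq:mean} with
\[
w_j=\frac{\min\{1,2^{J-j}\}}{2(J+1)}.
\]
This gives $\Pi\le C\max\{1,(J+1)\kappa^{-1/2}\log^2\kappa\}$. The claim follows because $\kappa^{-1/2}\log^2\kappa$ is bounded.

\section{Conclusion}\label{sec:conclusion}
We determined which regular mean-square rate profiles a single gradient method can attain under MNS. For fixed $\kappa$, and up to a constant factor, they are exactly the integrable ones. The tuned profile $1/\rho$ just fails this test. Nevertheless, CLIMB matches the tuned accelerated exponent up to an absolute constant when $\log\rho\le\sqrt\kappa/\log^2\kappa$, and it does so almost surely at every level.

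The necessary and the sufficient bounds on the integral differ by a factor $\log^2\kappa$. This factor comes only from the Lipschitz constant of the Lyapunov function in Lemma~\ref{lem:safe}, and we do not know whether it can be removed. CLIMB has large constants and a polynomial burn-in, and it requires $\mu$ and $L$. We have not tested it numerically. The lower bound concerns oracles that return gradients only. The corresponding questions for merely convex objectives, and for oracles that also return function values, remain open.

\end{document}
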